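# Tight Regret Bounds for Learning Stable Channel Allocations over Interference Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much sum rate a network must give up to learn the generalized Gale–Shapley allocation of $S$ restless Markovian channels among $L$ cells on an interference graph. The regret bound of the SMILE algorithm of Didi and Cohen can be of order $\kappa LS\log t/\Delta^2$ on any graph, where $\Delta$ is the minimal gap and $\kappa$ grows with the mixing time. We determine how far this can be improved. For every graph $G$ without isolated cells and all small $\Delta$, the optimal regret of a policy that converges to the stable allocation is $\Theta(\Gamma(G,S)\log t/\Delta^2)$. Here $\Gamma$ is a combinatorial parameter and the constants are absolute. The worst case over graphs is $\Theta(L\min\{S,\sqrt L\}\log t/\Delta^2)$. Thus the factor $LS$ is unavoidable up to $\sqrt L$ channels, and beyond that the optimum stays at $L^{3/2}$. Random graphs of mean degree $\sqrt L$ attain the exponent $3/2$, whereas planar and unit-disk networks have regret linear in $L$.

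**Index Terms:** Spectrum sharing, interference graphs, stable matching, restless multi-armed bandit, regret lower bounds.

## I. Introduction

In a spatial wireless network, distant cells can reuse a channel while neighbors cannot. Stable matching is a tractable rule for dividing such a spectrum. It was applied to fully interfering users in [2] and extended to interference graphs in [3]. When the mean rates are unknown, cells must try channels that their neighbors hold, and these trials cost throughput.

Didi and Cohen [1], building on the full-interference results of [4], proposed the SMILE algorithm for this problem under restless Markovian channels. Their logarithmic regret bound charges every cell–channel pair separately. Suppose that each cell has one good channel and several poor channels whose means are $\Delta$ apart. The leading term of the bound is then of order at least $\kappa LS\log t/\Delta^2$, whatever the graph. No lower bound is proved in [1], so it has been unclear which of these factors are necessary.

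Two effects could reduce the cost. First, several cells can try a channel together, so that its holders give way only once. Second, few comparisons can be close: cells that lose a channel to the same holder by nearly the same amount cannot be neighbors, since neighboring bidders are $\Delta$ apart. We show that these two effects determine the optimal regret on every graph.

### A. Main Results

**1) A characterization for every graph:** We define a parameter $\Gamma(G,S)$ and prove that every convergent policy has regret $\Omega(\Gamma\log t/\Delta^2)$ on some instance. This holds even with central control and i.i.d. channels.

**2) A matching algorithm:** GRouped INterference-aware probing (GRIN) attains this order under restless dynamics. It knows neither $\Delta$ nor the mixing times, and the coefficient of $\log t$ in its bound does not depend on the latter.

**3) Extremal and typical networks:** We construct the hardest graphs and evaluate $\Gamma$ on standard families.

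| Interference graph | Order of the optimal coefficient of $\log t/\Delta^2$ |
|---|---|
| Worst graph, given $L$ and $S$ | $L\min\{S,\sqrt L\}$ |
| Random, with mean degree $L^\theta$ | $L^{1+\min\{\theta,1-\theta\}+o(1)}$ |
| Planar, bipartite, unit-disk or complete, without isolated cells | $L$ |

In particular, regret is not monotone in the amount of interference. When $S\ge L$, the factor $LS$ can be improved by a factor of order at least $\sqrt L$ on every graph.

### B. Other Related Work

Lelarge, Proutiere and Talebi [5] study bandits on conflict graphs with the maximum sum rate as the benchmark. They give an instance-dependent lower bound in the form of a Graves–Lai program [11] and use colorings to explore.

In matching markets, one player's exploration can cost another player $\log t/\Delta^2$ [6], [7]. Our lower bounds use this mechanism. For $K$ arms, regret $O(K\log t/\Delta^2)$ per player is achievable [8]. Basu [9] certifies stability from confidence intervals and gives a linear-programming lower bound on the number of unstable rounds. A squared-gap lower bound for Thompson sampling with a greedy oracle appears in [10]. To our knowledge, no earlier work determines how the regret of learning a stable allocation depends on the interference graph.

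Our statistical tools are standard: change of measure [11], [12], phased elimination with doubly exponential restarts [13], and spacing of dependent samples [14]. The interference degree used below comes from wireless scheduling [15].

## II. Network Model and Problem Statement

### A. Network Model

The $L$ cells are the vertices of a known graph $G$ with maximum degree $D$. There are $S>D$ channels, as is implicit in SMILE's ranking of each cell's best $D_\ell+1$ channels. Each pair $e=(\ell,s)$ has a rate process, which is an irreducible, aperiodic Markov chain on a finite subset of $[0,1]$ with stationary mean $\mu_e$. The chains are independent and unknown, and they evolve in every slot.

In each slot, every cell selects one channel. It earns the current rate unless a neighbor selects the same channel, in which case it earns zero. It observes the selected channel's state in either case. This convention is explicit in [4] and is used by SMILE's exploration phase. Theorem 5 treats the alternative.

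Two pairs *conflict* if they have the same cell, or the same channel and adjacent cells. We assume that conflicting pairs have different means.

### B. Notation

Let $N(A)$ be the set of cells with a neighbor in $A$. Let $\chi$ be the chromatic number of $G$. The *interference degree* $\alpha$ is the largest size of an independent set within one cell's neighborhood.

For an independent set $I$ and a set $A$ disjoint from it, define
$$c_I(A)=|N(A)\cap(I\cup A)|.$$
If $I$ holds a channel and $A$ tries it, this counts the holders that must give way and the members of $A$ that collide with each other.

A *cover* of a set $U$ disjoint from $I$ assigns weights $\eta_A\ge0$ to the nonempty subsets of $U$, with $\sum_{A\ni u}\eta_A\ge1$ for every $u\in U$. Put
$$\gamma(I,U)=\min_{\text{covers }\eta}\ \sum_A\eta_A\,c_I(A).$$
Since $c_I$ is monotone, some optimal cover is *exact*, meaning that all its constraints hold with equality. The function $\gamma(I,\cdot)$ is monotone and subadditive.

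**Definition 1.** A set $U\subseteq N(I)$ *contests* $I$ if $I$ can be ordered so that no two adjacent cells of $U$ have the same first neighbor in $I$. Define
$$\Gamma(G,S)=\max_{I_1,\dots,I_S}\ \sum_{s=1}^S\ \max_{U\text{ contests }I_s}\gamma(I_s,U),$$
where the outer maximum is over partitions of the cells into $S$ independent sets, possibly empty.

### C. Stable Multi-Matching Formulation

An allocation $P$ gives each cell a channel, and we identify it with its set of pairs. It is *feasible* if no two of these pairs conflict. We write $I_s=P^{-1}(s)$. Stability in the sense of [1], [3] means that $P$ is feasible and
$$\text{every pair outside $P$ conflicts with a pair in $P$ of strictly larger mean.}\tag{1}$$

The *greedy scan* visits pairs in decreasing order of value and accepts each pair that conflicts with none already accepted. Because $S>D$, it assigns every cell, and on the true means its output is stable. Conversely, if a feasible $P$ satisfies (1) for some values, induction along the scan shows that the scan returns $P$, however ties are broken. Hence there is a unique stable allocation $P^*$.

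Cell $\ell$ *bids* for $s$ if $\mu_{\ell,s}\ge\mu_{\ell,P^*(\ell)}$. These are the attempts made by SMILE's allocation phase on the true means.

**Definition 2.** An instance *has gap $\Delta$* if (i) any two means of the same cell differ by at least $\Delta$, and (ii) $|\mu_{\ell,s}-\mu_{q,s}|\ge\Delta$ whenever neighbors $\ell,q$ both bid for $s$.

These conditions hold for the row-and-column gap $\Delta_{\min}$ as defined in [1, Sec. III-A]. Condition (ii) also separates adjacent losing bidders, and our upper bounds use this. In our lower-bound instances, all conflicting pairs are $\Delta$ apart.

### D. Objective

As in [1], the regret $\mathcal R(t)$ is $t\sum_{e\in P^*}\mu_e$ minus the expected total rate earned by time $t$.

Small regret alone does not imply stability, since an unstable allocation may have a higher sum rate. Convergence to $P^*$ is the stated goal of [1], so we require it explicitly. A policy is *convergent* if, on every instance, the expected number of slots up to $t$ in which it does not play $P^*$ is $o(t^a)$ for every $a>0$. All our lower bounds concern such policies. We seek
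$$\rho(G,S,\Delta)=\inf_{\text{convergent policies}}\ \sup_{\text{instances with gap }\Delta}\ \limsup_{t\to\infty}\frac{\mathcal R(t)}{\ln t}.$$

## III. The GRIN Algorithm

GRIN runs in stages. Stage $k\ge1$ has $H_k=2^{2^k}$ slots, and we put $g_k=\sqrt{H_k}$ and $\lambda_k=\ln H_k$. A feasible allocation $P$, initially arbitrary, is fixed throughout each stage. Every $g_k$-th slot is an *opportunity* at which one probe may be made. In all slots without a probe, the cells play $P$.

### A. The Exploration Phase

A *null probe* plays $P$ and samples its pairs. In *probe $(s,A)$*, the cells of $A$ move to channel $s$ and sample it. Each cell of $N(A)\cap I_s$ moves to a channel that none of its neighbors is using. This is possible because $S>D$ and these cells are pairwise nonadjacent. All other cells follow $P$.

At the start of stage $k$, let $Z$ contain all pairs outside $P$. Write $Z_s=\{u:(u,s)\in Z\}$. For levels $i=1,\dots,k$, put $n_i=\lceil6\cdot4^i\lambda_k\rceil$ and do the following.

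1. Make $n_i$ null probes.
2. For each $s$, choose an exact optimal cover $\eta$ for $\gamma(I_s,Z_s)$. Make each probe $(s,A)$ exactly $\lceil n_i\eta_A\rceil$ times.
3. Estimate each pair in $P\cup Z$ by the average $\hat\mu$ of its first $n_i$ samples at this level.
4. Delete $e$ from $Z$ if some conflicting $b\in P$ has $\hat\mu_b-\hat\mu_e>2^{-i}$.

### B. The Allocation Phase

If $Z$ is empty after level $k$, the next stage keeps $P$. Otherwise, every pair is sampled $n_k$ more times, using null probes and probes with $|A|=1$. The next stage then uses the output of the greedy scan on these new estimates. A stage that runs out of opportunities keeps $P$.

### C. Distributed Implementation and Illustrative Example

After each batch of samples, the cells flood their estimates by messages between neighbors, and each cell performs the same computation. Connected components can run separately. Flooding takes fewer than $L$ hops, so it fits between opportunities in all but finitely many stages. Only $O((\log\log t)^2)$ floods occur by time $t$.

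Step 2 solves a linear program of exponential size. The following *polynomial-time variant* avoids it. Each stage starts with a pilot that samples every pair $k$ times. The pilot estimates divide $Z_s$ into apparent bidders and non-bidders, and the non-bidders are probed as one set. The bidders are probed either as one set or by the classes of a first-fit coloring in decreasing order of pilot estimate, whichever cover is cheaper.

Our extremal example is the graph $G_m$ on the $3m^2$ cells $u_{ij},b_{sj},v_{si}$, where $i,j,s\in\{1,\dots,m\}$. Its edges are
$$u_{ij}\sim u_{ij'}\ \ (j\ne j'),\qquad u_{ij}\sim b_{sj},\qquad u_{ij}\sim v_{si}.$$
The $u$-cells form a grid whose rows are cliques, and the maximum degree is $3m-1$. Give channel $s$ to all $b_{sj}$ and $v_{si}$, and channel $m+j$ to $u_{ij}$.

For each $s\le m$, list the $b$-cells first in $I_s$. Each grid cell's first neighbor is then determined by its column, so the whole grid contests $I_s$. Now let a set $A$ of grid cells try channel $s$. A row with one member of $A$ displaces its own cell $v_{si}$. In a row with several members, all of them collide. Hence
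$$c_{I_s}(A)\ge|A|,\tag{2}$$
and $\Gamma(G_m,S)\ge m^3$. In contrast, deleting the row edges makes the graph bipartite, and adding all missing edges makes it complete. By Theorem 2, either change reduces $\Gamma$ to at most $6m^2$.

## IV. Theoretical Regret Analysis

**Theorem 1.** *Let $G$ be any graph, $S>D$ and $\Gamma=\Gamma(G,S)$.*

*(a) GRIN is convergent. On every instance with gap $\Delta$,*
$$\mathcal R(t)\le\frac{768(\Gamma+3L)}{\Delta^2}\ln t+O(\log\log t),$$
*where the last term may depend on the instance.*

*(b) If $\Delta\le1/(24LS)$, there is an i.i.d. Bernoulli instance with gap $\Delta$ on which every convergent policy satisfies*
$$\liminf_{t\to\infty}\frac{\mathcal R(t)}{\ln t}\ge\frac{\Gamma}{576\Delta^2}.$$

**Theorem 2.** *For $S>D$, we have $\Gamma(G,S)\le L\min\{\sqrt L,\chi,1+\alpha\}$. If $G$ has no isolated cell, then $\Gamma(G,S)\ge L$.*

Thus $\rho=\Theta(\Gamma/\Delta^2)$ for every graph without isolated cells when $\Delta\le1/(24LS)$. Planar and bipartite graphs have bounded $\chi$, and unit-disk and complete graphs have $\alpha\le5$. This gives the last row of the table.

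**Theorem 3.** *Let $L,S\ge3$ and $\Delta\le1/(16S)$. Over graphs with $L$ cells and $D<S$,*
$$\max_G\rho(G,S,\Delta)=\Theta\!\left(\frac{L\min\{S,\sqrt L\}}{\Delta^2}\right),$$
*with absolute constants. The polynomial-time variant attains this order. It also attains $O(L(1+\alpha)/\Delta^2)$ on every graph.*

No instance has gap larger than $1/(S-1)$, so Theorem 3 covers all gaps up to a constant factor. The next result shows that the exponent $3/2$ does not require a designed topology.

**Theorem 4.** *Fix $\theta\in(0,1)$ and $\delta>0$. Let each edge be present independently with probability $L^{\theta-1}$. With probability tending to one as $L\to\infty$, every $S>D$ satisfies*
$$\big|\log_L\Gamma(G,S)-1-\min\{\theta,1-\theta\}\big|\le\delta.$$

Finally, the saturation at $L^{3/2}$ depends on observing states during collisions.

**Theorem 5.** *Suppose that a colliding cell learns only that it collided. Under the hypotheses of Theorem 3, $\max_G\rho=\Theta(L\min\{S,L\}/\Delta^2)$.*

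All proofs are in the Appendix.

## V. Conclusion

We determined the optimal logarithmic regret of stable spectrum sharing on each interference graph, up to absolute constants and for small gaps. The factor $\kappa LS$ in the bound of [1] can be replaced by $L\min\{S,\sqrt L\}$, and in general by nothing of smaller order. The results are asymptotic in time, and mixing still affects the lower-order terms. We attain the worst-case optimum in polynomial time, but we do not know whether the optimum for each individual graph can be attained efficiently.

## VI. Appendix

### A. Proof of Theorem 2

Let $U$ contest $I$. Grouping its cells by first neighbor divides $U$ into at most $|I|$ independent sets, each of size at most $\alpha$. An independent set $A$ has $c_I(A)\le|I|$. Covering $U$ by these groups, or by the color classes of $G$, gives
$$\gamma(I,U)\le\min\{|I|^2,\chi|I|\}.$$
Covering it by the single set $U$ gives
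$$\gamma(I,U)\le|I|+|U|\le\min\{L,(1+\alpha)|I|\}.$$
Since $\min\{L,|I|^2\}\le\sqrt L\,|I|$, summing over the classes $I_s$ proves the upper bound.

If no cell is isolated, take an inclusion-minimal $U\subseteq N(I)$ with $I\subseteq N(U)$. Each $u\in U$ has a neighbor in $I$ that is adjacent to no other member of $U$. Listing these private neighbors first shows that $U$ contests $I$. Every cover counts each cell of $I$ with total weight at least one, so $\gamma(I,U)\ge|I|$. Summing gives $\Gamma\ge L$. ∎

### B. The Upper Bound: Proof of Theorem 1(a)

The *margin* of $e\notin P^*$ is
$$\varepsilon_e=\max\{\mu_b-\mu_e:\ b\in P^*\text{ conflicts with }e\}.$$
By Definition 2, $\varepsilon_e\ge\Delta$.

**Lemma 1.** *Let $P=P^*$, let every pair in $Z$ have margin at most $x$, and put $J=\lfloor x/\Delta\rfloor$. Then at most $JL$ pairs of $Z$ are not bids, and*
$$\sum_s\gamma(I_s,Z_s)\le J(\Gamma+2L).$$

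*Proof.* If $J=0$, then $Z$ is empty, so assume $J\ge1$. A non-bid $(u,s)\in Z$ has mean between $\Delta$ and $x$ below $\mu_{u,P^*(u)}$. By (i), each cell has at most $J$ such pairs. Covering them with one set per channel costs at most $L+JL\le2JL$.

For the bids, order $I_s$ by decreasing mean on $s$. A losing bidder $u$ has margin $\mu_{b,s}-\mu_{u,s}$, where $b$ is its first neighbor. Place $u$ in class $\lfloor\varepsilon_{u,s}/\Delta\rfloor\in\{1,\dots,J\}$. Two cells in one class with the same first neighbor have means less than $\Delta$ apart. By (ii), they are nonadjacent. Each class therefore contests $I_s$, and subadditivity bounds the total cost of the bids by $J\Gamma$. ∎

In the rest of this subsection, $O(\cdot)$ may depend on the instance but not on $k$ or $t$. Stage $k$ requests $O(8^k)$ probes. We may assume that they fit into its $g_k$ opportunities and that $2^{1-k}<\Delta$. The earlier stages cost $O(1)$.

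*Accuracy.* The joint state of all pairs is a finite, irreducible, aperiodic chain. For some $\xi<1$, its law after $g$ steps is within $O(\xi^g)$ of stationarity in total variation, from any starting state. Given the history before stage $k$, the joint law of the states at its opportunities is therefore within $O(g_k\xi^{g_k})$ of that of independent stationary samples.

Let $\mathcal E_k$ be the event that every level-$i$ estimate has error at most $2^{-i-1}$, for all $i\le k$, and that every allocation-phase estimate has error at most $2^{-k-1}$. Each batch is scheduled before it begins. Under independent sampling, Hoeffding's inequality bounds the failure probability of each estimate by $2\exp(-n_i4^{-i}/2)\le2H_k^{-3}$. Hence
$$\Pr(\mathcal E_k^c)=O(kH_k^{-3}).$$

*Correctness.* On $\mathcal E_k$, each deleted pair conflicts with a pair of $P$ that has a larger true mean. So if $Z$ becomes empty, then $P=P^*$ by (1). Otherwise, $P^*$ satisfies (1) for the allocation-phase estimates, and the scan returns it. In either case, the next stage uses $P^*$. Since $H_k=H_{k-1}^2$, the expected total length of the stages with $P\ne P^*$ is
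$$\sum_kO(kH_kH_{k-1}^{-3})=O(1).$$
The expected total number of probes in stages where $\mathcal E_k$ fails is also $O(1)$.

*Cost of probing.* Suppose that $P=P^*$ and $\mathcal E_k$ holds. At the start of level $i$, all pairs in $Z$ have margin at most $2^{2-i}$. This is trivial for $i=1$. A survivor of level $i$ has margin at most $2^{-i}+2\cdot2^{-i-1}$, which gives the claim for $i+1$. So only levels with $2^i\le4/\Delta$ make non-null probes, and $Z$ ends empty.

Evaluated at the stationary means, probe $(s,A)$ loses at most $c_{I_s}(A)$ plus the number of non-bidders in $A$. Indeed, each of these cells loses at most one, bidders that do not collide gain, and all other cells are unaffected.

Apply Lemma 1 with $x=2^{2-i}$. Since the covers are exact, the sum of these nonnegative loss bounds over the stage is at most
$$\sum_{i:\,2^i\le4/\Delta}6\cdot4^i\lambda_k\,\frac{2^{2-i}}{\Delta}(\Gamma+3L)+O(1)
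\le\frac{192(\Gamma+3L)}{\Delta^2}\lambda_k+O(1).\tag{3}$$
The $O(1)$ term accounts for rounding.

*Summation.* Compare GRIN with always playing $P^*$ on the same sample path. The latter has expected reward $t\sum_{e\in P^*}\mu_e+O(1)$, and the two rewards agree whenever GRIN plays $P^*$. The action at an opportunity depends only on observations at least $g_k$ slots old. Replacing its expected loss by its loss at the stationary means introduces an error of $O(\xi^{g_k})$, and these errors are summable.

If $t$ lies in stage $k\ge2$, then $\sum_{j\le k}\lambda_j\le4\lambda_{k-1}\le4\ln t$. Summing (3) over the $O(\log\log t)$ stages proves the regret bound. A stage with $P=P^*$ in which $\mathcal E_k$ holds makes $O(\lambda_k)$ non-null probes. Thus GRIN departs from $P^*$ in $O(\log t)$ slots in expectation and is convergent. ∎

### C. The Lower Bound: Proof of Theorem 1(b)

A *layout* consists of:

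- a feasible allocation $P$ and a set $\mathcal C$ of channels;
- for each $s\in\mathcal C$, a set $U_s\subseteq N(I_s)$ of cells whose own channels lie outside $\mathcal C$;
- a height $h(b)\in\{1,\dots,K\}$ for each cell $b$ with $P(b)\in\mathcal C$.

A pair $(u,s)$ with $s\in\mathcal C$ and $u\in U_s$ is a *challenge*. Its height $h(u,s)$ is the largest height of a neighbor of $u$ in $I_s$.

**Lemma 2.** *Suppose that conflicting challenges have different heights. Suppose also that, for some $B\ge1$, we have $|A|\le Bc_{I_s}(A)$ for all $s\in\mathcal C$ and $A\subseteq U_s$. If $24KB\Delta\le1$ and $4S\Delta\le1$, there is a Bernoulli instance with gap $\Delta$ on which every convergent policy satisfies*
$$\liminf_{t\to\infty}\frac{\mathcal R(t)}{\ln t}\ge\frac1{144\Delta^2}\sum_{s\in\mathcal C}\gamma(I_s,U_s).$$

*Proof.* Use i.i.d. Bernoulli rates with means
$$\mu_{\ell,s}=\begin{cases}
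\frac12,&s=P(\ell)\notin\mathcal C,\\
\frac12+3h(\ell)\Delta,&s=P(\ell)\in\mathcal C,\\
\frac12+(3h(\ell,s)-1)\Delta,&(\ell,s)\text{ is a challenge},\\
\big((s-P(\ell))\bmod S\big)\Delta,&\text{otherwise}.
\end{cases}$$
Means in the last case lie in $[\Delta,1/4]$, so they are below the cell's own mean. Each challenge lies $\Delta$ below its highest neighboring holder. Hence $P^*=P$.

For a challenge $e=(u,s)$, form an alternative instance by raising $\mu_e$ by $2\Delta$. Now $u$ prefers $s$ and beats all its neighbors in $I_s$, so $P$ is unstable. The raised mean is at most $1/2+4K\Delta\le2/3$.

In all these instances, conflicting pairs are at least $\Delta$ apart. For means in the last case, this follows from the feasibility of $P$. Every other mean is $1/2+j\Delta$ for an integer $j\ge0$. Modulo 3, the integer $j$ is $0$ for pairs of $P$, $2$ for challenges, and $1$ for a raised challenge. Pairs of $P$ do not conflict, and conflicting challenges have different heights.

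*Required samples.* Let $T_e(t)$ count the selections of $e$, and let $F$ be the fraction of the first $t$ slots in which $P$ is played. Write $\mathrm{kl}$ for Bernoulli relative entropy and $\mathbb E'$ for expectation under the alternative. The chain rule and data processing [12] give
$$\mathbb E[T_e(t)]\,\mathrm{kl}(\mu_e,\mu_e+2\Delta)\ge\mathrm{kl}(\mathbb EF,\mathbb E'F)\ge\mathbb EF\,\ln\frac1{\mathbb E'F}-\ln2.$$
Convergence implies $\mathbb EF\to1$ and $\mathbb E'F=o(t^{a-1})$ for every $a>0$. Also, $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, which here is at most $18\Delta^2$. Therefore
$$\mathbb E[T_e(t)]\ge(1-o(1))\frac{\ln t}{18\Delta^2}.\tag{4}$$

*Cost of a slot.* Consider any joint action, and let $A_s$ be the cells of $U_s$ that select $s$. A cell in $N(A_s)\cap I_s$ either collides or moves to a channel of mean at most $1/4$. A cell in $N(A_s)\cap A_s$ collides. Each of these cells loses at least $1/4$, and none is counted for two channels.

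Only members of the sets $A_s$ can gain, by at most $3K\Delta$ each. The expected loss in the slot is therefore at least
$$\sum_{s\in\mathcal C}\Big(\tfrac14c_{I_s}(A_s)-3K\Delta|A_s|\Big)\ge\tfrac18\sum_{s\in\mathcal C}c_{I_s}(A_s).\tag{5}$$

If there are no challenges, this proves the lemma. Otherwise, let $n$ be the minimum of $\mathbb E[T_e(t)]$ over challenges. The expected numbers of slots with $A_s=A$, divided by $n$, form a cover of $U_s$. Thus (5) gives $\mathcal R(t)\ge\frac n8\sum_s\gamma(I_s,U_s)$, and (4) completes the proof. ∎

To prove Theorem 1(b), take a partition $(I_s)$ and contesting sets $(W_s)$ that attain $\Gamma$. Let $P$ be the corresponding allocation. Put each channel in $\mathcal C$ independently with probability $1/2$, and let
$$U_s=\{u\in W_s:P(u)\notin\mathcal C\}.$$
No cell of $W_s$ holds channel $s$. Given $s\in\mathcal C$, the sets $U_s$ and $W_s\setminus U_s$ therefore have the same distribution. By subadditivity, the conditional expectation of $\gamma(I_s,U_s)$ is at least $\gamma(I_s,W_s)/2$. Some choice of $\mathcal C$ thus has $\sum_{s\in\mathcal C}\gamma(I_s,U_s)\ge\Gamma/4$.

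Give the holders of channels in $\mathcal C$ distinct heights in $\{1,\dots,L\}$, decreasing along the order that witnesses each contest. A challenge then has the height of its first neighbor. Conflicting challenges have different first neighbors, and hence different heights. Also, $|A|\le D\,|N(A)\cap I_s|$ for $A\subseteq U_s$. Lemma 2 applies with $K=L$ and $B=S$. ∎

### D. The Worst Graph: Proof of Theorem 3

*Lower bound.* Let $m=\min\{\lfloor S/3\rfloor,\lfloor\sqrt{L/3}\rfloor\}$, so that $m\ge\min\{S,\sqrt L\}/6$. Take $\lfloor L/(3m^2)\rfloor$ disjoint copies of $G_m$, allocated as in Section III-C. Leave the remaining cells isolated on channel $m+1$. The maximum degree is below $S$, and there are at least $L/6$ grid cells.

Let $\mathcal C=\{1,\dots,m\}$, and let each $U_s$ consist of all grid cells. Set $h(v_{si})=1$ and $h(b_{sj})=s+j$. Challenge $(u_{ij},s)$ has height $s+j$, so conflicting challenges have different heights.

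By (2), we may take $B=1$, and $\gamma(I_s,U_s)\ge|U_s|\ge L/6$. With $K=2m$, we have $24KB\Delta\le16S\Delta\le1$. Lemma 2 gives $\rho\ge Lm/(864\Delta^2)$.

*Upper bound.* This follows from Theorems 1(a) and 2, since $\chi\le D+1\le S$.

*Polynomial time.* By the accuracy argument in Appendix B, the pilot orders all conflicting pairs correctly with probability $1-o(1)$ as $k\to\infty$. Suppose it does, and consider the bidders in $Z_s$ in the setting of Lemma 1. They form $J$ contesting sets. Probing them together therefore costs at most $\min\{L,J(1+\alpha)|I_s|\}$.

Their means lie in $J|I_s|$ half-open intervals of length $\Delta$. A bidder with first-fit color $j>1$ has a neighbor with color $j-1$ whose mean is at least $\Delta$ larger. Following such neighbors visits each interval at most once. Hence first-fit uses at most $J|I_s|$ colors, and its cover costs at most $J|I_s|^2$.

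Summing the cheaper cost over channels, Lemma 1 and (3) hold for these covers with $\Gamma$ replaced by $L\min\{S,\sqrt L,1+\alpha\}$. If the pilot errs, a stage with $P=P^*$ still makes only $O(\lambda_k)$ non-null probes on $\mathcal E_k$. This adds $o(\lambda_k)$ to its expected loss. The pilot itself costs $O(k)$. Neither affects the coefficient of $\ln t$ or convergence. ∎

### E. Random Graphs: Proof of Theorem 4

Let $p=L^{\theta-1}$. Standard Chernoff and union bounds show that, with high probability:

- $Lp/2\le D\le2Lp$;
- every independent set has at most $a=3\ln L/p$ cells;
- any two cells have at most $w=6(Lp^2+\ln L)$ common neighbors.

The upper bound follows from Theorem 2, using $\chi\le D+1$ and $\alpha\le a$.

For the lower bound, split the cells into halves $X$ and $Y$, and expose only the edges inside $X$. Greedily extract $m=\lfloor Lp/2\rfloor$ disjoint independent sets $I_1,\dots,I_m\subseteq X$, each of size $z=\lfloor1/(10p)\rfloor$. This is possible with high probability, because at least $L/4$ cells always remain and degrees are at most $2Lp$.

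Fix an integer $d\ge1$. Let $Y_s$ be the cells of $Y$ with at least $d$ neighbors in $I_s$. Since $zp\to1/10$, cells belong to $Y_s$ independently with probability bounded away from zero. With high probability, $|Y_s|=\Omega_d(L)$ for all $s$.

Put $z_0=zL^{-4/d}$. If $W\subseteq I_s$ has size $j\le z_0$, a given cell of $Y$ has at least $d$ neighbors in $W$ with probability at most $(jp)^d\le L^{-4}$. The probability that some such nonempty $W$ has $|W|$ such cells is at most
$$m\sum_{j\ge1}L^jL^jL^{-4j}=o(1).$$
Outside this event, taking $W=N(A)\cap I_s$ shows that every $A\subseteq Y_s$ has $|N(A)\cap I_s|\ge\min\{|A|,z_0\}$.

For such an $A$, let $A_0$ be its members that have no neighbor in $A$. Then $A_0$ is independent, so $|A_0|\le a$, and
$$c_{I_s}(A)\ge|A\setminus A_0|+\min\{|A_0|,z_0\}\ge\frac{z_0}{a}|A|.$$
Thus $\gamma(I_s,U)\ge z_0|U|/a$ for every $U\subseteq Y_s$.

Order $I_s$ arbitrarily. Each cell of $Y_s$ is adjacent to at most $w$ cells with the same first neighbor, since these are common neighbors of the cell and that holder. Greedy selection yields a contesting set $U_s\subseteq Y_s$ of size at least $|Y_s|/(w+1)$.

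Since $m\le D<S$, the sets $I_s$ extend greedily to a partition into $S$ independent sets. Listing the added cells last preserves the contests and cannot lower their costs. Therefore
$$\Gamma\ge m\cdot\frac{z_0}{a}\cdot\frac{\Omega_d(L)}{w+1}=L^{1+\min\{\theta,1-\theta\}-4/d-o(1)}.$$
Choose $d>4/\delta$. ∎

### F. Collisions That Hide the State: Proof of Theorem 5

For the upper bound, run GRIN with covers by singletons, so that no probe causes a collision. The total cover cost is at most $LD$, because each ordered pair of neighbors contributes to at most one probe. By Lemma 1, non-bidders add at most $JL$ to the loss. For $J\ge1$, the sum is at most $JL\min\{S,L\}$. The rest of Appendix B applies unchanged.

For the lower bound, let $m=\lfloor\min\{S,L\}/3\rfloor$. Take a clique $u_1,\dots,u_m$, a cell $b_j$ adjacent only to $u_j$ for each $j$, and $m$ further cells adjacent exactly to the clique. The maximum degree is $2m<S$. Use $\lfloor L/(3m)\rfloor$ copies, and leave the remaining cells isolated on channel 2.

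In each copy, give channel $1+j$ to $u_j$ and channel 1 to the other cells. Let $\mathcal C=\{1\}$, and let $U_1$ consist of all clique cells. Set $h(b_j)=1+j$, and give the other holders height 1. This layout satisfies the hypotheses of Lemma 2 with $K=2m$ and $B=1$.

Only collision-free selections now carry information, so (4) holds for their number. A collision-free selection of $(u_j,1)$ excludes the other challenges in its copy, and that copy contributes $m+1$ to $c_{I_1}$. There are at least $L/6$ challenges. By (4) and (5),
$$\liminf_{t\to\infty}\frac{\mathcal R(t)}{\ln t}\ge\frac{L(m+1)}{864\Delta^2}.\qquad∎$$
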